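# Residual Feature Integration Attains the Minimax Feature Cost with Any Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual feature integration adds a trainable encoder to a linear probe on frozen pretrained features. Xu, Nakada, Zhang and Li bounded its risk for a tuned ReLU least-squares encoder and a Hölder residual. Their bound contains logarithmic factors and charges $p\log n/n$ for $p$ features. We construct an estimator for which the encoder may be trained by any algorithm. Up to sample splitting and a small added noise, its risk is at most of the order of that algorithm's risk on the unobserved residual of the best probe, plus $D/n$. Here $D\le p$ is a spectral dimension of the features, and $D=O(\sqrt n)$ for every $p$ when the probe has norm at most one. For Hölder residuals, the same estimator removes the logarithms from the earlier bound, under every covariate distribution and without knowledge of the smoothness or size of the residual. This part runs in polynomial time. Useless features cost $O(1/n)$ in every dimension. Lower bounds show that each term in our guarantees is needed.

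## 1 Introduction

A pretrained representation can make a target task easier, but fitting a model to unhelpful features also consumes data. When the second effect wins, transfer is negative. Xu, Nakada, Zhang and Li [1] address this problem with REFINE, which predicts with $v^\top\phi(x)+h(x)$, where $\phi:[0,1]^d\to\mathbb R^p$ is frozen and $h$ is a trainable network. Let $\rho^*$ be the $\beta$-Hölder norm of the residual left by the best linear probe. Their Theorem 4.1 bounds the excess risk of joint least squares by a constant multiple of

$$
\Big(\rho^{\frac{2d}{2\beta+d}}\log n+\rho^{*2}\rho^{-\frac{4\beta}{2\beta+d}}\Big)n^{-\frac{2\beta}{2\beta+d}}+\frac{p\log n}{n},\tag{1}
$$

where the network size is set using $\beta$ and a tuning parameter $\rho$.

This bound leaves several questions open. It concerns one training rule and one type of residual. To benefit from a good representation, the user has to know $\beta$ and $\rho^*$. The bound is also vacuous once $p\ge n$, which is common when a large pretrained model meets a small target sample. In fact, we show that joint least squares can suffer negative transfer already at $p=\lfloor\sqrt n\rfloor$.

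We make three contributions. First, we extend residual feature integration to an arbitrary learning algorithm, with no stability, convexity or entropy assumption. We randomize the labels given to the algorithm so that, after an inexpensive change of measure, they are distributed exactly as noisy observations of the unknown residual. Second, for Hölder residuals we replace (1) by

$$
\rho^{*\frac{2d}{2\beta+d}}n^{-\frac{2\beta}{2\beta+d}}+\frac Dn,\qquad D\le p,
$$

simultaneously for all $\beta$ and $\rho^*$ and all covariate distributions. Third, we prove lower bounds. They determine the minimax risk for each nondegenerate representation under the design assumptions of [1]. They also identify the price of an unknown design and the price of allowing arbitrary learners. The paper is theoretical and reports no experiments.

## 2 Related Work

**Transfer through a residual.** The closest work is [1]. Two later papers give minimax rates for correcting a single pretrained predictor. Li and Zhang [2] treat smoothness at most one, with tuning by validation. They also design the sampling distribution and smooth the predictor locally, which we do not consider. Zhou [3] obtains $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}+1/n$ for a residual of $L_2$ norm $\delta$ in a given Hölder ball, under a density bounded above and below. After rescaling, that rate follows from the case $p=1$ of Corollary 4.3. Lin and Reimherr [4] study smoothness adaptation for offset transfer with kernels, and Chai et al. [5] study residual fine-tuning in factor-augmented models. Our focus is an unknown probe on a representation of arbitrary dimension, combined with an arbitrary learner.

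**Rates for the two components.** Without pretrained features, Nagler [6] shows that ReLU least squares attains the Hölder minimax rate with no logarithm. Our explicit encoders use the construction of Yarotsky [7]. The dimension $k_R$ below is the classical truncation level for ellipsoids [8], called the statistical dimension in [9]. For principal component regression, see [10, 11]. Minimax theory for partially linear additive models is developed in [12].

**Aggregation and black-box reductions.** We use the progressive mixture rule [13, 14, 15], and leave-one-out arguments modelled on [16, 17, 18, 19]. Hopkins et al. [20] reduce agnostic to realizable learning by running a learner on many labelings and choosing among the outputs with fresh data. Our reduction follows that pattern. Its new ingredient is a distribution on labelings under which the required change of measure costs only the spectral dimension of the features.

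## 3 Problem Formulation and Algorithm

We observe $n$ independent pairs

$$
Y_i=f^*(X_i)+\epsilon_i,\qquad X_i\sim P,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),
$$

where $\epsilon_i$ is independent of $X_i$, $|f^*|\le1$, and $\sigma>0$ is fixed. The distribution $P$ on $[0,1]^d$ is arbitrary and unknown. The representation $\phi$ is any known measurable map into the Euclidean unit ball of $\mathbb R^p$. Write $f_v=v^\top\phi$ and $r_v=f^*-f_v$, and let $[g]$ denote $g$ clipped to $[-1,1]$.

A *learner* $\mathcal A$ is any measurable rule that maps a labeled sample to a real function. Gradient training of any architecture is an example. A randomized learner is treated by conditioning on its seed.

We also use a list of explicit encoders. For integers $s\ge0$ and $J\ge1$, put $M_{s,J}=(J+1)^d\binom{s+d}{d}$. Let $h^{s,J}$ be a ReLU network whose $M_{s,J}$ outputs approximate the functions

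$$
x^a\prod_{l=1}^d(1-|Jx_l-j_l|)_+,\qquad j\in\{0,\dots,J\}^d,\quad a\in\mathbb N^d,\quad\|a\|_1\le s,\tag{2}
$$

uniformly within $J^{-s-1}/M_{s,J}$. Such networks exist because multiplication on $[0,1]^2$ can be approximated within $\eta$ by a ReLU network of size $O(1+\log(1/\eta))$ [7, Proposition 3]. We keep the pairs with $M_{s,J}\le n$, and add an empty encoder $h^{0,0}$ with $M_{0,0}=0$.

Fix constants $\alpha\in(0,1/4]$, $\tau\ge0$ and $T\ge16+2\sigma^2$, and assume $n\ge1/\alpha$. Split the sample into blocks $I_1,I_2,I_3$ of size $m=\lfloor\alpha n\rfloor$ and a block $I_0$ of size $N=n-3m$. Let $\Phi\in\mathbb R^{N\times p}$ and $\mathbf Y\in\mathbb R^N$ hold the features and labels of $I_0$.

**Algorithm 1 (Aggregated residual feature integration).**

1. *Order the features.* Form $S=\sum_{i\in I_1}\phi(X_i)\phi(X_i)^\top$. For $0\le k\le p$, let $U_k$ be the span of its first $k$ eigenvectors.

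2. *Train on randomized residuals.* Let $\tilde v_k$ minimize $\|\mathbf Y-\Phi u\|^2+12\|u\|^2$ over $u\in U_k$, and let $H_k$ be the orthogonal projector onto $\Phi U_k$. For integers $j\ge0$ define
$$
\nu_{k,j}=\mathcal N\big(\mathbf Y-\Phi\tilde v_k,\ 2^jH_k+\tau^2(I-H_k)\big).
$$
For $z\in\mathbb R^N$, let $h_z$ be the output of $\mathcal A$ on $(X_i,z_i)_{i\in I_0}$.

3. *Form the candidates $g_\theta$.* There are three families, each with prior mass $1/3$. All coefficients $\hat u\in U_k$ and $\hat a$ are fitted on $I_2$ by minimum-norm least squares, before clipping.
   - (F1) $[f_{\hat u}+h_z]$, indexed by $(k,j,z)$. The weight of $(k,j)$ is proportional to $2^{-k-j}$, and $z\sim\nu_{k,j}$.
   - (F2) $[f_{\hat u}+\hat a^\top h^{s,J}]$, indexed by $(k,s,J)$, with weight proportional to $2^{-k-s-J}$.
   - (F3) The clipped output of $\mathcal A$ trained from scratch on $I_0\cup I_1\cup I_2$.

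4. *Aggregate.* Let $\pi$ be this prior, and number the points of $I_3$ as $1,\dots,m$. Output
$$
\hat g=\frac1{m+1}\sum_{t=0}^m\int g_\theta\,\pi_t(d\theta),\qquad
\pi_t(d\theta)\propto\exp\Big(-\frac1T\sum_{i\le t}(Y_i-g_\theta(X_i))^2\Big)\pi(d\theta).
$$

## 4 Theoretical Analysis

**Formal setup.** Let $\|\cdot\|_P$ be the $L_2(P)$ norm, so that the expected excess risk is $\operatorname{Err}(\hat g)=\mathbb E\|\hat g-f^*\|_P^2$. Let $v^*$ minimize $\|r_v\|_P$ over $\mathbb R^p$. The risk of the learner on a function $r$ at noise level $\varsigma$ is

$$
\mathcal E_N(r,\varsigma)=\mathbb E\big\|\mathcal A\big((X_i,\,r(X_i)+\varsigma\xi_i)_{i\le N}\big)-r\big\|_P^2,
$$

where the $\xi_i$ are independent standard normal variables. Put $\sigma_\tau=\sqrt{\sigma^2+\tau^2}$.

For $\beta>0$ and $s=\lceil\beta\rceil-1$, the norm $\|r\|_{\mathcal C^\beta}$ is the maximum of the sup norms of all derivatives of order at most $s$ and the $(\beta-s)$-Hölder constants of those of order $s$. Write

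$$
\psi_n(\rho)=\rho^{\frac{2d}{2\beta+d}}n^{-\frac{2\beta}{2\beta+d}}.
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\phi(X)\phi(X)^\top$, with $\lambda_j=0$ for $j>p$. For $R\ge0$ and $L=\log(2(p\wedge n))$, define

$$
k_R=\min\Big\{k\ge1:R^2\lambda_{k+1}\le\frac kn\Big\},\qquad
D_R=\min\Big\{p,\ k_R+R^2+\frac{R^2L}{\log(e+R^2L/k_R)}\Big\}.
$$

Since $\operatorname{tr}\Sigma\le1$, we have $k_1\le\lceil\sqrt n\rceil$ and $D_1=O(\sqrt n)$ for every $p$. If $\lambda_j\le j^{-a}$, then $D_1=O(n^{1/(1+a)})$.

Constants $c,C$ may depend on $\sigma,\alpha,\tau,T$, and on $\beta,d$ in statements involving Hölder norms. They do not depend on $n,p,P,\phi,f^*$ or $\mathcal A$.

**Theorem 4.1 (Generalization error).** *The output of Algorithm 1 satisfies the following for every $R\ge0$ and every $v$ with $\|v\|\le R$.*

*(a) Any learner. Let $D=D_R$ if $\tau>0$, and $D=p$ if $\tau=0$. Then*

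$$
\sqrt{\operatorname{Err}(\hat g)}\le\sqrt{\mathcal E_N(r_v,\sigma_\tau)}+C\sqrt{\frac Dn\log\Big(2+R^2+\frac{n\|f_v-f_{v^*}\|_P^2}{D}\Big)}.
$$

*(b) Any smoothness. For every $\beta>0$ and $r\in\mathcal C^\beta$,*

$$
\sqrt{\operatorname{Err}(\hat g)}\le\|f^*-f_v-r\|_P+C\sqrt{\psi_n(\|r\|_{\mathcal C^\beta})+\frac{D_R}n}.
$$

*(c) No negative transfer.*

$$
\operatorname{Err}(\hat g)\le\min\Big\{\mathcal E_{n-m}(f^*,\sigma)+\frac{T\log3}{\alpha n},\ \ \|r_{v^*}\|_P^2+\frac{Cp}n\Big\}.
$$

Part (c) holds for each target function and has leading constant one. Its first term compares $\hat g$ with the learner trained from scratch on a fraction $1-\alpha$ of the data, and the remainder does not depend on the features. Its second term compares $\hat g$ with every linear probe.

Parts (b) and (c) use only (F2) and (F3), and remain valid if (F1) is dropped. The algorithm then needs one call to $\mathcal A$ and polynomial-time linear algebra. Part (a) is a statistical guarantee: we do not claim that the integral over $z$ can be computed efficiently.

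**Proof sketch of Theorem 4.1.** An arbitrary learner may be very sensitive to an error in the estimated probe, so we avoid perturbation bounds. Within the span of the selected features, we replace the labels by the true residual plus fresh noise. Outside this span, we keep the original noise. The resulting labels have exactly the law that defines $\mathcal E_N(r_v,\sigma_\tau)$. The algorithm cannot generate them, but their conditional law has small relative entropy with respect to some $\nu_{k,j}$, and aggregation pays only this entropy divided by $n$. A leave-one-out bound for principal subspaces shows that about $D_R$ features suffice. Appendix A contains the full proof.

Taking $v=v^*$ makes the logarithm in part (a) a constant. The proof in [1] also uses the normalization $\|v^*\|\le1$.

**Corollary 4.2 (Best probe, arbitrary learner).** *If $\|v^*\|\le1$ and $\tau>0$, then for every $\eta\in(0,1]$,*

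$$
\operatorname{Err}(\hat g)\le(1+\eta)\,\mathcal E_N(r_{v^*},\sigma_\tau)+\frac{CD_1}{\eta n}.
$$

*For $\tau=0$, the same holds with $p$ in place of $D_1$.*

Thus any risk bound for training from scratch under Gaussian noise gives a transfer bound. This includes bounds for the fully trained networks of [6] and for the composition classes of [21].

Taking $r=r_v$ or $r=0$ in part (b) gives the next result.

**Corollary 4.3 (Hölder residual, no tuning).** *For every $\beta>0$ and $\|v\|\le R$,*

$$
\operatorname{Err}(\hat g)\le C\Big(\min\big\{\|r_v\|_P^2,\ \psi_n(\|r_v\|_{\mathcal C^\beta})\big\}+\frac{D_R}n\Big).
$$

*In particular, $\operatorname{Err}(\hat g)\le C(\psi_n(\rho^*)+p/n)$, with no bound on $\|v^*\|$.*

For $n\ge3$, the first term of (1) is at least $\psi_n(\rho^*)$ whatever the value of $\rho$. Hence this one estimator satisfies the bound (1) for all tunings at once.

We turn to optimality. Define

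$$
\mathcal F(\rho,\delta)=\{f=f_v+r:\ |f|\le1,\ \|v\|\le1,\ \|r\|_{\mathcal C^\beta}\le\rho,\ \|r\|_P\le\delta\}.
$$

**Theorem 4.4 (Lower bounds).**

*(a) Each representation. Suppose $P$ has a density bounded by $\Lambda$, and $\lambda_1\ge1/n$. For all $\rho\ge0$ and $\delta\in[0,1]$, every estimator $\check g$, even one that knows $P$, satisfies*

$$
\sup_{f^*\in\mathcal F(\rho,\delta)}\operatorname{Err}(\check g)\ge c_\Lambda\Big(\min\{\delta^2,\psi_n(\rho)\}+\frac{k_1}n\Big).
$$

*(b) Unknown design. For all integers $n,p,k\ge1$ there is a representation $\phi$ with the following property. For every estimator there are a design with density at most $2$ and $k_1\le k$, and a target $f^*=f_v$ with $\|v\|\le1$, such that*

$$
\operatorname{Err}(\check g)\ge\frac{cL}{n\log(e+L/k)}.
$$

*(c) Arbitrary learners. Let $P$ be uniform and $16p/n\le\delta^2\le1/p$. There are a representation with $D_1=p$ and a learner with the following property. For every estimator there are $f^*$ and $\|v\|\le1$ such that*

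$$
\|f_v-f_{v^*}\|_P\le\delta,\qquad\mathcal E_N(r_v,\sigma_\tau)\le\frac{Cp}n,\qquad\operatorname{Err}(\check g)\ge c\,\frac pn\log\frac{n\delta^2}p.
$$

By part (a), Algorithm 1 is minimax optimal on $\mathcal F(\rho,\delta)$ whenever $D_1=O(k_1)$, for example when $k_1\ge L$. Part (b) shows that the remaining term of $D_1$ has the right order in the worst case over unknown designs. Part (c) shows that the dependence on $\|f_v-f_{v^*}\|_P$ in Theorem 4.1(a) is necessary. So for fixed $p$, the cost $p\log n/n$ is unavoidable if both the learner and the probe are arbitrary. It drops to $p/n$ for the best probe, and for Hölder residuals.

**Corollary 4.5 (Exact rate for regular designs).** *Suppose the density of $P$ lies in $[1/\Lambda,\Lambda]$, and replace $S$ in Step 1 by $\int\phi\phi^\top dx$. Then Theorem 4.1 holds with $k_R$ in place of $D_R$, with constants that also depend on $\Lambda$. Consequently, for every representation with $\lambda_1\ge1/n$ and all $\rho\ge0$, $\delta\in[0,1]$,*

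$$
\inf_{\check g}\sup_{f^*\in\mathcal F(\rho,\delta)}\operatorname{Err}(\check g)\asymp\min\{\delta^2,\psi_n(\rho)\}+\frac{k_1}n,
$$

*and one estimator attains this rate for all $\beta,\rho,\delta$.*

Finally, the change of estimator is necessary.

**Proposition 4.6 (Negative transfer for joint least squares).** *Let $P$ be uniform, $f^*=0$ and $p=\lfloor\sqrt n\rfloor$. Let $\phi$ consist of the indicators of a partition into $p$ cells of equal volume. Let $\mathcal H_n\ni0$ be a class of functions bounded by one, whose sup-norm covering number $\mathsf N_n$ at radius $1/n$ satisfies $\log\mathsf N_n=o(\sqrt n)$. For large $n$, least squares over $\{f_v+h:\|v\|\le1,\ h\in\mathcal H_n\}$ has excess risk at least $cn^{-1/2}$.*

In this example, least squares over $\mathcal H_n$ alone has excess risk $O((1+\log\mathsf N_n)/n)=o(n^{-1/2})$ [21, Lemma 4], and Algorithm 1 has excess risk $O(1/n)$. The encoders of [1], with fixed $\rho$ and width $W\asymp n^{d/(2\beta+d)}$, have $\log\mathsf N_n=O(W^2\log n)$. They therefore satisfy the hypothesis when $\beta>3d/2$. This does not contradict the no-negative-transfer corollary of [1], which keeps $p$ fixed.

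# Appendices

Appendix A proves the results of Section 4. The lemmas it uses are stated and proved in Appendix B.

## A Proofs of Main Results

### A.1 Generalization Error Upper Bound

**Proof of Theorem 4.1.** Each candidate in (F1) or (F2) is a clipped least-squares fit over a linear space $V_\theta$ with an offset $h_\theta$. The offset is zero in (F2). Let $Q$ be a distribution on the indices of these candidates that depends only on the data in $I_0\cup I_1$. It may also depend on $f^*$ and $P$.

Apply Lemma B.1 conditionally on $I_0,I_1,I_2$, and then Lemma B.2 conditionally on $I_0,I_1$ for each $\theta$. Since $m+1\ge\alpha n$, Tonelli's theorem gives

$$
\operatorname{Err}(\hat g)\le\mathbb E\int\inf_{w\in V_\theta}\|h_\theta+w-f^*\|_P^2\,dQ+\frac Cn\,\mathbb E\Big[\int\dim V_\theta\,dQ+\mathrm{KL}(Q\|\pi)\Big].\tag{S.1}
$$

Let $D$ be as stated in part (a), and let $D=D_R$ in part (b). As $\operatorname{Err}(\hat g)\le4$, we may assume $D\le n$ in both parts. There are an integer $K$ and a vector $u\in U_K$, depending only on the covariates in $I_1$, with

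$$
\|u\|\le R,\qquad\mathbb EK\le2D,\qquad\mathbb E\|f_v-f_u\|_P^2\le CD/n.\tag{S.2}
$$

If $D=p$, take $K=p$ and $u=v$. Otherwise use Lemma B.4.

**Part (a), Step 1: exact simulation of the residual task.** Write $H=H_K$ and $\tilde v=\tilde v_K$. Let $\mathbf r=(r_v(X_i))_{i\in I_0}$ and $\epsilon=(\epsilon_i)_{i\in I_0}$, so that $\mathbf Y=\Phi v+\mathbf r+\epsilon$. For an independent $\xi\sim\mathcal N(0,I_N)$, set

$$
z=\mathbf r+(I-H)(\epsilon+\tau\xi)+\sigma_\tau H\xi.
$$

The projector $H$ depends only on covariates. Given all covariates, $z-\mathbf r$ is therefore centered Gaussian with covariance $(\sigma^2+\tau^2)(I-H)+\sigma_\tau^2H=\sigma_\tau^2I$. Hence

$$
\mathbb E\|h_z-r_v\|_P^2=\mathcal E_N(r_v,\sigma_\tau).
$$

Given all the data, the law of $z$ is

$$
Q_0=\mathcal N\big(\mathbf r+(I-H)\epsilon,\ \sigma_\tau^2H+\tau^2(I-H)\big).
$$

Let $Q$ be the distribution on (F1) with $k=K$, with $z\sim Q_0$, and with $j$ as chosen in Step 2. The function $f_u$ belongs to $V_\theta$, and $h_z+f_u-f^*=(h_z-r_v)+(f_u-f_v)$. By Minkowski's inequality and (S.2), the square root of the first term in (S.1) is at most

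$$
\sqrt{\mathcal E_N(r_v,\sigma_\tau)}+C\sqrt{D/n}.\tag{S.3}
$$

**Step 2: the cost of the change of measure.** The means of $Q_0$ and $\nu_{K,j}$ differ by $b=\Phi(\tilde v-v)-H\epsilon$. Put $W=\|Hb\|^2$ and $k'=\operatorname{rank}H\le K$. Both Gaussian measures factor over the range and kernel of $H$, so

$$
\mathrm{KL}(Q_0\|\nu_{K,j})=\frac{\|(I-H)b\|^2}{2\tau^2}+\frac12\Big(k'\log\frac{2^j}{\sigma_\tau^2}-k'+\frac{k'\sigma_\tau^2+W}{2^j}\Big).\tag{S.4}
$$

If $\tau=0$, then $K=p$ and $(I-H)b=0$. The two measures then live on the same affine subspace, and (S.4) holds without its first term. If $\tau>0$, then $(I-H)b=(I-H)\Phi(u-v)$, because $u,\tilde v\in U_K$. Since $u$ is independent of $I_0$,

$$
\mathbb E\|\Phi(u-v)\|^2=N\,\mathbb E\|f_u-f_v\|_P^2\le CD.\tag{S.5}
$$

So the first term of (S.4) has expectation at most $CD$.

Let $j$ be the least nonnegative integer with $2^j\ge\sigma_\tau^2+W/(K+1)$. Define $F(x,y)=x\log(2+y/x)$. Both $j$ and the second term of (S.4) are at most $CF(K+1,W)$. Moreover,

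$$
\mathrm{KL}(Q\|\pi)\le\log12+(K+j)\log2+\mathrm{KL}(Q_0\|\nu_{K,j}).
$$

The function $F$ is jointly concave, being the perspective of a concave function, and it increases in both arguments. Since $\mathbb EK+1\le3D$, Jensen's inequality gives

$$
\mathbb E[K+\mathrm{KL}(Q\|\pi)]\le CD\log(2+\mathbb EW/D).\tag{S.6}
$$

**Step 3: bounding $W$.** We have

$$
W\le3\|\Phi(\tilde v-u)\|^2+3\|\Phi(u-v)\|^2+3\|H\epsilon\|^2.
$$

Apply Lemma B.3 to the first term, conditionally on $I_1$. Use (S.5) for the second term, and $\mathbb E\|H\epsilon\|^2\le\sigma^2\mathbb EK$ for the third. Together with (S.2), this gives

$$
\mathbb EW\le C\big(n\|f_v-f_{v^*}\|_P^2+(1+R^2)D\big).
$$

Substituting in (S.6) and combining with (S.1) and (S.3) proves part (a).

**Part (b).** Let $\rho=\|r\|_{\mathcal C^\beta}$. If $n\rho^2\le1$, let $Q$ be the point mass at $(K,0,0)$ in (F2). Since $\|r\|_P\le n^{-1/2}$, the claim follows from (S.1) and (S.2).

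Otherwise take $s=\lceil\beta\rceil-1$ and $J=\lceil(n\rho^2)^{1/(2\beta+d)}\rceil$. Then

$$
\rho^2J^{-2\beta}\le\psi_n(\rho),\qquad M_{s,J}+s+J\le Cn\psi_n(\rho).
$$

If $M_{s,J}>n$, then $\psi_n(\rho)\ge c$ and there is nothing to prove. So assume $M_{s,J}\le n$.

The products of hat functions in (2) form a partition of unity, and the one with index $j$ is supported within sup-distance $1/J$ of $j/J$. Multiply each by the degree-$s$ Taylor polynomial of $r$ at $j/J$, and sum over $j$. The sum is uniformly within $C\rho J^{-\beta}$ of $r$. It is a linear combination of the functions (2) with coefficients bounded by $C\rho$. Replacing those functions by the outputs of $h^{s,J}$ adds an error of at most $C\rho J^{-s-1}\le C\rho J^{-\beta}$.

Thus $\|a^\top h^{s,J}-r\|_\infty^2\le C\psi_n(\rho)$ for some $a$. Apply (S.1) with the point mass at $(K,s,J)$ and with $w=f_u+a^\top h^{s,J}$. The dimension and the relative entropy sum to at most $C(1+K+M_{s,J}+s+J)$. Minkowski's inequality and (S.2) give part (b).

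**Part (c).** Clipping does not increase the error. The first bound is therefore Lemma B.1 with the point mass on (F3). The second is (S.1) with the point mass at $(p,0,0)$ in (F2). ∎

**Proof of Corollary 4.5.** The matrix $\Sigma_0=\int\phi\phi^\top dx$ satisfies $\Sigma/\Lambda\preceq\Sigma_0\preceq\Lambda\Sigma$. Take $K=k_R$, and let $u$ be the projection of $v$ onto $U_K$. Then

$$
\|f_v-f_u\|_P^2\le\Lambda R^2\lambda_{K+1}(\Sigma_0)\le\Lambda^2k_R/n.
$$

So (S.2) holds with $D=k_R$, and the rest of the preceding proof is unchanged. The lower bound is Theorem 4.4(a). ∎

### A.2 Lower Bounds

**Proof of Theorem 4.4(a).** It suffices to prove each of the two terms separately. Let $k=k_1$. Then $\lambda_k\ge k/(2n)$, by minimality if $k\ge2$ and by assumption if $k=1$. Let $e_j$ be orthonormal eigenvectors of $\Sigma$, and set $\zeta_j=f_{e_j}/\sqrt{2n\lambda_j}$ for $j\le k$. These functions are orthogonal, with $\|\zeta_j\|_P^2=1/(2n)$. Every signed sum of them equals some $f_v$ with $\|v\|^2=\sum_{j\le k}(2n\lambda_j)^{-1}\le1$. Lemma B.5 gives the lower bound $ck/n$.

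If $n\rho^2<1$, then $\psi_n(\rho)<1/n$ and we are done. Otherwise fix a smooth $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on a set of volume at least $1-1/(2\Lambda)$. Put

$$
J=\lceil(n\rho^2)^{1/(2\beta+d)}\rceil,\qquad a=c_0\min\{\delta,\rho J^{-\beta}\},\qquad\zeta_j(x)=a\chi(Jx-j),
$$

for $j\in\{0,\dots,J-1\}^d$. The supports are disjoint. Each signed sum has sup norm at most $a$ and Hölder norm at most $C_\chi aJ^\beta$. Also $n\|\zeta_j\|_P^2\le n\Lambda a^2J^{-d}\le c_0^2\Lambda$. For small $c_0$, the signed sums therefore lie in $\mathcal F(\rho,\delta)$ and Lemma B.5 applies.

Finally, $\sum_j\zeta_j^2=a^2$ on a set of probability at least $1/2$. Hence $\sum_j\|\zeta_j\|_P^2\ge a^2/2\ge c_\Lambda\min\{\delta^2,\psi_n(\rho)\}$. ∎

**Proof of Theorem 4.4(b).** Put

$$
q=\min\{p,\lfloor\sqrt n\rfloor\},\qquad t=\frac{L}{(8+4/\sigma^2)\log(e+L/k)},\qquad b=\min\{k,t\}.
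$$

Then $q\ge e^{L/2}/3$ and $qt/n\le1/2$. Choose disjoint cells $A_1,\dots,A_q$ of volume $1/(2q)$. Let $\phi$ equal the $j$th coordinate vector on $A_j$, and zero elsewhere.

In model $0$, every cell has mass $b/n$ and $f^*=0$. In model $j\ge1$, cell $A_j$ has mass $t/n$, the other cells have mass $b/n$, and $f^*=\mathbf 1_{A_j}$. In each model the design is uniform within each cell and on the remaining half of the cube. All densities are at most $2$. Also $\lambda_2\le k/n$, so $k_1\le k$.

Let $\mathbb P_j$ be the law of the sample in model $j$. Since $t/b\le e+L/k$,

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le t\log(t/b)+\frac t{2\sigma^2}\le\frac L8.
$$

Let $E_j$ be the event that the average of $[\check g]$ over $A_j$ is at least $1/2$. If $\mathbb P_j(E_j)\le1/2$ for some $j$, the risk in model $j$ is at least $t/(8n)$.

Otherwise, data processing gives $L/8\ge\frac12\log(1/\mathbb P_0(E_j))-\log2$ for every $j$. Thus $\mathbb P_0(E_j)\ge e^{-L/4}/4$, and the risk in model $0$ is at least

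$$
\frac b{4n}\sum_{j\le q}\mathbb P_0(E_j)\ge\frac{be^{L/4}}{48n}\ge\frac t{192n}.
$$

The last step is immediate if $b=t$. If $b=k\ge1$, it follows from $e^{L/4}\ge L/4\ge t/4$. ∎

**Proof of Theorem 4.4(c).** Put $t=n\delta^2/p\ge16$, $b=\lfloor\frac14\log_2t\rfloor$ and $\Delta=2^{-b}\delta$. Partition the cube into cells $A_j,A_j'$, $j\le p$, of volume $1/(2p)$, and let $\phi_j=\mathbf 1_{A_j}$. All $p$ eigenvalues equal $1/(2p)>p/n$, so $D_1=p$.

Split each $A_j'$ into $b$ equal pieces. For $\omega\in\{\pm1\}^{p\times b}$, let $f^\omega$ equal $\omega_{jl}\sqrt{pb/n}$ on the $l$th piece of $A_j'$, and zero on every $A_j$. Then $|f^\omega|\le\delta$, and the best probe is $v^*=0$. By Lemma B.5, every estimator has risk at least $cpb/n\ge c'(p/n)\log t$ at some $f^\omega$.

Encode the $j$th row of $\omega$ as an integer $\ell_j\in\{0,\dots,2^b-1\}$, and take $v_j=-\Delta\ell_j$. Then $\|v\|^2\le p\delta^2\le1$ and $\|f_v\|_P\le\delta$. The residual $r_v$ equals $\Delta\ell_j$ on $A_j$, and $\ell_j$ determines $r_v$ on $A_j'$ as well.

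The learner rounds the mean label on $A_j$ to the nearest of the $2^b$ levels, and outputs the corresponding function on $A_j\cup A_j'$. It uses level zero for an empty cell. If $N_j$ is the number of observations in $A_j$, it errs there with probability at most

$$
2\,\mathbb E\exp\Big(-\frac{N_j\Delta^2}{8\sigma_\tau^2}\Big)\le2e^{-cn\Delta^2/p}\le2e^{-c\sqrt t}.
$$

Here we used the binomial moment generating function, $\Delta\le1$ and $N\ge n/4$. Each error costs at most $4\delta^2/p$. Hence $\mathcal E_N(r_v,\sigma_\tau)\le8(p/n)\,te^{-c\sqrt t}\le Cp/n$. ∎

### A.3 Negative Transfer for Joint Least Squares

**Proof of Proposition 4.6.** Let $\check g=f_{\check v}+\check h$ be the estimator, and let $\mathcal R=\mathbb E\|\check g\|_P^2$. Denote the cells by $A_j$, and put $Z(g)=\sum_i\epsilon_ig(X_i)$. We have $\mathbb E|Z(\mathbf 1_{A_j})|\ge c_1\sqrt{n/p}$ for some $c_1\in(0,1]$.

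With $a=c_1\sqrt{p/n}$, the function $g=a\sum_j\operatorname{sign}(Z(\mathbf 1_{A_j}))\mathbf 1_{A_j}$ is feasible, since $pa^2\le1$. Comparing empirical risks gives

$$
2\,\mathbb EZ(\check g)\ge2\,\mathbb EZ(g)-na^2\ge c_1^2p.
$$

Let $\Pi$ average a function over each cell. Cauchy–Schwarz in the orthonormal basis $\sqrt p\,\mathbf 1_{A_j}$ gives $\mathbb EZ(\Pi\check g)\le\sigma\sqrt{np\mathcal R}$.

The remainder $(I-\Pi)\check g=(I-\Pi)\check h$ is uniformly within $2/n$ of one of $\mathsf N_n$ fixed functions $g_l$ bounded by $2$. For each of these,

$$
\mathbb Ee^{Z(g_l)}=\big(\mathbb Ee^{\sigma^2g_l(X)^2/2}\big)^n\le e^{Cn\|g_l\|_P^2}.
$$

Thus $\mathbb E\max_l\{Z(g_l)-Cn\|g_l\|_P^2\}\le\log\mathsf N_n$. Since $\|(I-\Pi)\check g\|_P\le\|\check g\|_P$, we obtain

$$
c_1^2p/2\le\sigma\sqrt{np\mathcal R}+Cn\mathcal R+\log\mathsf N_n+C.
$$

As $\log\mathsf N_n=o(p)$, this forces $\mathcal R\ge cp/n$ for large $n$. ∎

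## B Auxiliary Lemmas

The first lemma is the standard guarantee for progressive mixtures [13, 14, 15].

**Lemma B.1.** *Fix candidates with $|g_\theta|\le1$ and a prior $\pi$. For every distribution $Q$, Step 4 of Algorithm 1 satisfies*

$$
\mathbb E\|\hat g-f^*\|_P^2\le\int\|g_\theta-f^*\|_P^2\,dQ+\frac{T\,\mathrm{KL}(Q\|\pi)}{m+1}.
$$

**Proof.** Add an independent observation with index $m+1$. Put $\ell_i(g)=(Y_i-g(X_i))^2$ and $\bar g_t=\int g_\theta\,d\pi_t$. At the point $X_{t+1}$, let $\Delta=g_\theta-\bar g_t$ and $x=2(f^*-\bar g_t)\Delta/T$. Then $|x|\le1/2$ and $x^2\le16\Delta^2/T^2$. Integrating over $\epsilon_{t+1}$ gives

$$
\mathbb E_\epsilon e^{(\ell_{t+1}(\bar g_t)-\ell_{t+1}(g_\theta))/T}=e^{x-(T-2\sigma^2)\Delta^2/T^2}\le e^{x-x^2}\le1+x.
$$

Since $\int x\,d\pi_t=0$, Jensen's inequality yields

$$
\mathbb E\ell_{t+1}(\bar g_t)\le-T\,\mathbb E\log\int e^{-\ell_{t+1}(g_\theta)/T}d\pi_t.
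$$

Summed over $0\le t\le m$, the right side telescopes to $-T\,\mathbb E\log\int e^{-\sum_i\ell_i(g_\theta)/T}d\pi$. By the variational formula for relative entropy, this is at most $\int\sum_i\mathbb E\ell_i(g_\theta)\,dQ+T\,\mathrm{KL}(Q\|\pi)$. Divide by $m+1$, subtract $\sigma^2$, and use convexity of the squared norm. ∎

The next lemma is a variant of [17, Theorem 1].

**Lemma B.2.** *Fix a function $h$ and a linear space $V$ of dimension at most $k$. Let $\hat w$ be the least-squares fit in $V$ to $m$ observations $Y_i-h(X_i)$, with minimum-norm coefficients. Then*

$$
\mathbb E\|[h+\hat w]-f^*\|_P^2\le\inf_{w\in V}\|h+w-f^*\|_P^2+\frac{(\sigma^2+8)k}{m+1}.
$$

**Proof.** Take $m+1$ observations, and let $G$ be their hat matrix. Put $\eta_i=(f^*-h)(X_i)$ and $y=\eta+\epsilon$. Let $\hat w_{-i}$ be the fit without observation $i$. If $y_i$ is replaced by $\hat w_{-i}(X_i)$, then $\hat w_{-i}$ also solves the full problem. By linearity,

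$$
(Gy)_i=(1-G_{ii})\hat w_{-i}(X_i)+G_{ii}y_i.\tag{S.7}
$$

Let $a_i=\hat w_{-i}(X_i)-\eta_i$ and $b_i=[h+\hat w_{-i}](X_i)-f^*(X_i)$. Since $|b_i|\le\min\{|a_i|,2\}$,

$$
b_i^2\le(1-G_{ii})^2a_i^2+8G_{ii}.
$$

By (S.7), $(Gy-\eta)_i=(1-G_{ii})a_i+G_{ii}\epsilon_i$, where $\epsilon_i$ is centered and independent of $(a_i,G)$. Therefore

$$
\sum_i\mathbb Eb_i^2\le\mathbb E\|Gy-\eta\|^2+8k\le\mathbb E\|(I-G)\eta\|^2+(\sigma^2+8)k.
$$

The first term on the right is at most $(m+1)\|h+w-f^*\|_P^2$ for each $w\in V$. By exchangeability, each $\mathbb Eb_i^2$ equals the risk in the statement. ∎

The following estimate locates the center of $\nu_{k,j}$. It uses the leave-one-out approach to ridge regression of [18].

**Lemma B.3.** *Fix a $k$-dimensional subspace $U\subset\mathbb R^p$ and $u\in U$. If $\tilde v$ minimizes $\|\mathbf Y-\Phi w\|^2+12\|w\|^2$ over $U$, then*

$$
\mathbb E\|\Phi(\tilde v-u)\|^2\le2N\|f_u-f_{v^*}\|_P^2+C(1+\|u\|^2)(k+1).
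$$

**Proof.** The ridge hat matrix $G$ satisfies $0\le G_{ii}\le1/12$ and $\operatorname{tr}G\le k$. Put $y=\mathbf Y-\Phi u$, $\Delta=\Phi(\tilde v-u)$ and $e=y-\Delta$. Expanding the quadratic objective at its minimizer gives

$$
\|e\|^2\le\|y\|^2+12\|u\|^2-\|\Delta\|^2.
$$

The argument for (S.7) applies to ridge regression and shows that the $i$th leave-one-out residual is $e_i/(1-G_{ii})$. Its mean square is at least $\mathcal R^*=\sigma^2+\|r_{v^*}\|_P^2$, because the leave-one-out predictor is a linear probe independent of observation $i$. Using $(1-G_{ii})^{-2}\le1+3G_{ii}$ and $e_i^2\le2y_i^2+2\Delta_i^2$, we get

$$
N\mathcal R^*\le\mathbb E\|y\|^2+12\|u\|^2-\tfrac12\mathbb E\|\Delta\|^2+6\,\mathbb E\sum_iG_{ii}y_i^2.
$$

By Pythagoras, $\mathbb E\|y\|^2=N(\mathcal R^*+\|f_u-f_{v^*}\|_P^2)$. Given the covariates, $y_i^2$ has mean at most $\sigma^2+(1+\|u\|)^2$. Rearranging proves the claim. ∎

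The next lemma selects the features. It requires no eigenvalue gap.

**Lemma B.4.** *Let $\|v\|\le R$, and suppose that $D=D_R$ satisfies $D<p$ and $D\le n$. Then there are $K$ and $u\in U_K$, depending only on the covariates in $I_1$, that satisfy (S.2).*

**Proof.** If $R=0$, take $K=0$ and $u=0$. Otherwise put

$$
k=k_R,\qquad b=k/R^2,\qquad\vartheta=\log(e+L/b),\qquad\mu=1+eb+3L/\vartheta.
$$

Then $\mu R^2\le3D$. Also $b\ge1/n$, because $R^2\le D\le n$. Let $K$ be the number of eigenvalues of $S$ that exceed $\mu$.

*The dimension.* Let $S'$ be the compression of $S$ to the span of the last $p-k$ eigenvectors of $\Sigma$, and let $K'$ count its eigenvalues above $\mu$. Interlacing gives $K\le k+K'$.

For independent matrices $0\preceq Z_i\preceq I$, Lemmas 3.4 and 5.8 of [22] give

$$
\mathbb E\operatorname{tr}\exp\Big(\vartheta\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big((e^\vartheta-1)\sum_i\mathbb EZ_i\Big).
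$$

We have $m\lambda_j\le b$ for $j>k$, and $\sum_{j>k}m\lambda_j/b\le\min\{p,n^2\}\le e^{2L}$. Convexity of the exponential therefore gives

$$
(e^{\vartheta\mu}-1)\,\mathbb EK'\le\sum_{j>k}\big(e^{(e^\vartheta-1)m\lambda_j}-1\big)\le e^{2L}\exp(e^\vartheta b)=e^{eb+3L}.
$$

Since $\vartheta\ge1$, we have $e^{\vartheta\mu}-1\ge e^{\vartheta\mu-1}\ge e^{eb+3L}$. Hence $\mathbb EK\le k+1\le2D$.

*The approximation.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1/2,1]$ and is supported in $[1/4,2]$. Let $B=\mu(S+\mu I)^{-1}$ and $u=v-\chi(B)v$. Then $\|u\|\le R$. Also $u\in U_K$, because $\chi(B)$ is the identity on every eigenspace of $S$ with eigenvalue at most $\mu$.

Add an independent covariate, and write $\phi_1,\dots,\phi_{m+1}$ for the feature vectors. Let $\bar S$ and $\bar B$ be the matrices formed from all of them, and let $B_i$ be formed without $\phi_i$. By exchangeability,

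$$
\mathbb E\|f_v-f_u\|_P^2=\frac1{m+1}\,\mathbb E\sum_i|\phi_i^\top\chi(B_i)v|^2.\tag{S.8}
$$

Put $a_i(t)=\phi_i^\top\bar Be^{\mathrm it\bar B}v$. Since $\|\bar B\bar S\bar B\|\le\mu/4$, we have $\sum_i|a_i(t)|^2\le\mu R^2/4$ for every real $t$.

The resolvent identity reads $B_i-\bar B=\mu^{-1}B_i\phi_i\phi_i^\top\bar B$. It implies $\phi_i^\top B_i=\kappa_i\phi_i^\top\bar B$, where $\kappa_i=1+\phi_i^\top B_i\phi_i/\mu\in[1,2]$. Duhamel's formula is

$$
e^{\mathrm itB_i}=e^{\mathrm it\bar B}+\mathrm i\int_0^te^{\mathrm i(t-s)B_i}(B_i-\bar B)e^{\mathrm is\bar B}\,ds.
$$

Combining these identities gives

$$
\phi_i^\top B_ie^{\mathrm itB_i}v=\kappa_ia_i(t)+\mathrm i\int_0^t\frac{\phi_i^\top B_ie^{\mathrm i(t-s)B_i}B_i\phi_i}{\mu}\,a_i(s)\,ds.
$$

The fraction has modulus at most one. By Minkowski's inequality,

$$
\Big(\sum_i|\phi_i^\top B_ie^{\mathrm itB_i}v|^2\Big)^{1/2}\le(1+|t|/2)\sqrt\mu\,R.
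$$

Finally, $\chi(x)/x$ is smooth and compactly supported. So $\chi(x)=\int xe^{\mathrm itx}\gamma(t)\,dt$ for a fixed Schwartz function $\gamma$. Integrating the last bound against $|\gamma|$ shows that the sum in (S.8) is at most $C\mu R^2\le3CD$. ∎

The last lemma is a form of Assouad's lemma.

**Lemma B.5.** *Let $\zeta_1,\dots,\zeta_M$ be orthogonal in $L_2(P)$, with $n\|\zeta_j\|_P^2\le1$. Every estimator has risk at least $\frac14e^{-2/\sigma^2}\sum_j\|\zeta_j\|_P^2$ at some $f^*=\sum_j\omega_j\zeta_j$ with $\omega\in\{\pm1\}^M$.*

**Proof.** Let $\hat\omega_j$ be the sign of $\langle\check g,\zeta_j\rangle_P$. By Bessel's inequality,

$$
\|\check g-f^*\|_P^2\ge\sum_j\|\zeta_j\|_P^2\,\mathbf 1\{\hat\omega_j\ne\omega_j\}.
$$

Two sign vectors that differ in one coordinate give sample laws with relative entropy at most $2/\sigma^2$. By the Bretagnolle–Huber inequality, the two error probabilities for that coordinate sum to at least $\frac12e^{-2/\sigma^2}$. Averaging over $\omega$ completes the proof. ∎
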